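# Boundary-Sensitive Approximate Nearest-Neighbor Classification in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a training set $P$ of $n$ labeled points in Euclidean space $\mathbb{R}^d$, an *ε-classification* query asks for the class of some $(1+\varepsilon)$-approximate nearest neighbor of a query point. The exact classifier is determined by the $k$ *border points* of $P$. The Chromatic AVD of Flores-Velazco and Mount answers such queries with bounds independent of $n$, but these bounds are exponential in $d$ and depend on the number of ε-border points, which can be exponential in $k$.

We remove both dependencies. For fixed $\varepsilon,\delta>0$, and for any dimension and number of classes, we give a randomized real-RAM data structure with query time $\mathcal{O}(d\log k)$ and space $\mathcal{O}(dk^{\omega+\delta})$, where $\omega=(c^2/(c^2-1))^2$ and $c=1+\varepsilon$. Each query chosen independently of the construction is answered correctly with probability at least $1-1/k$. The exponent $\omega$ is the one that data-dependent hashing attains, as a power of $n$, for approximate nearest-neighbor search with subpolynomial query time. We also show that condensing $P$ and running an arbitrary approximate search on the result can require $2^{\Omega(k)}$ points.

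**Keywords and phrases** nearest-neighbor classification, border points, high-dimensional data structures, data-dependent hashing

## 1 Introduction

A *training set* is a set $P\subset\mathbb{R}^d$ of $n$ distinct points, where each $p\in P$ has a *label* $l(p)$ naming its class. The *nearest-neighbor rule* labels a query point with the class of its closest training point. Its main costs are storing $P$ and searching it.

Much of $P$ may play no role in this rule. Call $p$ a *border point* if its Voronoi cell shares a facet with the cell of a point of another class. Let $K$ be the set of border points and $k=|K|$. We assume at least two classes, so that $k\ge 2$. Deleting $P\setminus K$ leaves the rule unchanged [9], and one would like the cost of classification to depend on $k$ alone.

Fast searching in high dimensions relies on approximation. Given $\varepsilon>0$, let $c=1+\varepsilon$. A class is *valid* for a query $q$ if it has a point within $c$ times the distance from $q$ to $P$. To *ε-classify* $q$ is to return a valid class. Unfortunately, an approximate nearest neighbor in $K$ need not have a valid class. The query may lie very close to a deleted point, and almost equally far from border points of many classes. This paper shows how to obtain the savings of both ideas at once.

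### 1.1 Related Work

Three lines of work bear on the problem.

**Boundary-sensitive structures:** Mount *et al.* [17] gave a query-sensitive algorithm for chromatic nearest-neighbor queries. The closest predecessor of this paper is the *Chromatic AVD* of Flores-Velazco and Mount [12]. It is analyzed in terms of the number $k_\varepsilon\geq k$ of *ε-border points*, namely the points that are an approximate nearest neighbor of some query together with a point of another class. For constant $d$ and $2\le\gamma\le1/\varepsilon$, it uses $\mathcal{O}(k_\varepsilon\gamma^d\log\frac1\varepsilon)$ space and has query time $\mathcal{O}(\log(k_\varepsilon\gamma)+(\varepsilon\gamma)^{-(d-1)/2})$. That paper suggests that the exact border points do not account for the complexity of ε-classification.

**Condensation and coresets:** Here $P$ is replaced by a smaller set. The border points can be found in any dimension using $\mathcal{O}(kn)$ linear programs [9]. Condensation heuristics with size guarantees [11] do not ensure valid answers for all queries. The coresets of [10] do, but their size bounds are exponential in the dimension.

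**High-dimensional search:** Standard approximate nearest-neighbor (ANN) queries can be answered in time polynomial in $d\log n$ with space polynomial in $dn$ [13, 15]. Andoni, Laarhoven, Razenshteyn, and Waingarten [1] use data-dependent hashing to achieve query time $dn^{o(1)}$ with space $n^{\omega+o(1)}+\mathcal{O}(dn)$, where

$$\omega=\left(\frac{c^2}{c^2-1}\right)^2 .$$

They prove this exponent optimal in restricted models, including one-probe data structures. All these bounds depend on $n$, however simple the class boundaries are.

### 1.2 Contributions

We present a data structure, the *Chromatic Forest*, whose bounds depend only on the exact border points and are linear in $d$. We work on a real RAM with hashing, floors, exponentials, logarithms, and uniform and Gaussian sampling. Space is measured in words.

▶ **Theorem 1.** *Fix $\varepsilon,\delta>0$, and let $c=1+\varepsilon$ and $\omega=(c^2/(c^2-1))^2$. For every training set in Euclidean space $\mathbb{R}^d$ with $k$ border points, there is a randomized data structure with*

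$$\textit{Query time: }\mathcal{O}(d\log k)\qquad\qquad\textit{Space: }\mathcal{O}\big(d\,k^{\omega+\delta}\big),$$

*which ε-classifies each fixed query correctly with probability at least $1-1/k$. It is built from the labeled border points alone, in time $dk^{\mathcal{O}(1)}$. The hidden constants depend only on $\varepsilon$ and $\delta$.*

There is no dependence on $n$, on $k_\varepsilon$, on the spread of $P$, or on the number of classes. For $c=2$ we have $\omega=16/9$. The exponent is asymptotic to $1/(4\varepsilon^2)$ as $\varepsilon\to0$, and tends to $1$ as $c$ grows. In low dimensions with $k_\varepsilon$ close to $k$, the Chromatic AVD remains smaller, and it is deterministic.

Giving each point its own class turns ε-classification into standard ANN search, with $k=n$.

▶ **Corollary 2.** *For fixed $c>1$ and $\delta>0$, Euclidean $c$-approximate nearest-neighbor queries on $n\ge2$ points can be answered in $\mathcal{O}(d\log n)$ time with $\mathcal{O}(dn^{\omega+\delta})$ space. Each fixed query succeeds with probability at least $1-1/n$.*

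Thus an exponent below $\omega$ in Theorem 1 would improve on [1] for standard ANN. The corollary also replaces the $n^{o(1)}$ factor in the query time of [1] by $\log n$, at the cost of an arbitrarily small increase in the space exponent.

Theorem 1 cannot be obtained by condensing $P$ and applying ANN search as a black box, even if the condensed set may contain new points.

▶ **Proposition 3.** *Fix $0<\varepsilon,\varepsilon'\le\frac12$. For all large $d$, there is a two-class training set in $\mathbb{R}^d$ with $k=d+2$ and $k_\varepsilon\ge2^{\Omega(k)}$ that has the following property. Let $Q\subset\mathbb{R}^d$ be any finite set labeled with these two classes, such that every $(1+\varepsilon')$-approximate nearest neighbor in $Q$ of every query has a valid class. Then $|Q|\ge2^{\Omega(k)}$.*

The proof of the proposition is in Appendix A.

## 2 Preliminary Ideas and Intuition

**Preliminaries.** When a query $q$ is fixed, $p$ denotes a nearest neighbor of $q$ in $P$, and $r=\|q-p\|$. Neither is known to the data structure. A point is *near* if it lies within distance $cr$ of $q$, and *far* otherwise. We write $K_\chi$ for the border points of class $\chi$, and $\mathsf{d}(\cdot,\cdot)$ for the distance between sets, which is infinite if one is empty. Put

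$$L=\ln k,\qquad \lambda=1-1/c^2,\qquad\text{so that }\ \omega=1/\lambda^2 .$$

We assume $\delta\le1$. A *constant* is a number that depends only on $\varepsilon$ and $\delta$.

We need one geometric fact, a variant of the usual arguments about border points [9, 11].

▶ **Lemma 4** (Empty Ball Property). *Let $x\in\mathbb{R}^d$, and let $a$ be a nearest point of $K$ to $x$. Every $p'\in P$ with $\|x-p'\|<\|x-a\|$ satisfies $l(p')=l(a)$.*

**Proof.** Move $x$ slightly toward $a$, making $a$ its unique nearest point in $K$. Then perturb $x$ so that its distances to the points of $P$ are distinct. If both moves are small enough, the hypotheses still hold.

Suppose $l(p')\ne l(a)$. One of these two classes does not contain the nearest neighbor of $x$ in $P$. Let $b$ be the point of that class closest to $x$, so $\|x-b\|\le\|x-a\|$. As $x$ is outside the Voronoi cell of $b$, it violates the inequality of some facet of this cell. The point $b'$ across that facet is strictly closer to $x$ than $b$ is. By the choice of $b$ we have $l(b')\neq l(b)$. Hence $b'\in K$, contradicting the choice of $a$. ◀

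In particular, scanning $K$ always yields a valid class. We may therefore assume throughout that $k$ exceeds a sufficiently large constant.

We also use standard concentration bounds [3]. A random variable $Y$ is *$v$-subgaussian* if $\mathbb{E}e^{\theta(Y-\mathbb{E}Y)}\le e^{\theta^2v/2}$ for all real $\theta$.

- **Hoeffding's lemma:** A variable confined to an interval of length $\kappa$ is $(\kappa^2/4)$-subgaussian.
- **Gaussian concentration:** A $\kappa$-Lipschitz function of an $\mathcal{N}(0,\tau I)$ vector is $\kappa^2\tau$-subgaussian.
- **Azuma's inequality:** A sum of $j$ conditionally $v$-subgaussian martingale differences exceeds $s>0$ with probability at most $e^{-s^2/(2jv)}$.

**New Ideas and Intuitions.** Suppose all border points are far. Perturb $q$ by Gaussian noise of variance $1/t$ in each coordinate, obtaining a point $x$. Once $t$ is a large multiple of $L/r^2$, a union bound over $K$ shows that $p$ is closer to $x$ than every border point is. By Lemma 4, the nearest border point of $x$ then has the class of $p$. The tolerable variance depends on neither $n$ nor $d$. So we precompute the classes of many random *landmarks* $x$, and let the query select one that looks like a noisy copy of itself.

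We generate a landmark by a random walk, which ideally drifts in the direction $q$. The preprocessing does not know $q$, so it guesses the drift by an exponentially weighted average $m$ of border points. The logarithm of the number of landmarks needed grows at rate $\|q-m\|^2/2$. However, a bad guess also makes the border points fall behind $p$, lowering a potential at rate $\lambda^2\|q-m\|^2/2$. The potential starts at no more than $\ln k$, which leads to $k^{1/\lambda^2}=k^\omega$ landmarks.

Two difficulties remain. First, the query cannot tell whether all border points are far. We handle this by mixing in a separate guess for each class, and by taking a vote. Second, queries occur at unboundedly many distance scales.

Several tools are borrowed. Trees of Gaussian tests appear in [1]. The walk is the observation process of stochastic localization [7, 8], and the guess is the exponentially weighted forecaster of online learning [5]. Selecting among stored samples by likelihood ratios comes from channel simulation [14, 16]. To treat scales we use connected components as in [13], region growing [2], and random hyperplanes [6].

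## 3 Chromatic Forest Construction

The construction has two steps.

- *The Localize step* (Section 3.1) reduces the problem to clusters of border points whose diameter is at most a constant times the distance from the query to $K$.
- *The Grow step* (Section 3.2) builds a constant number of random trees of landmarks for each cluster.

All random components are sampled independently.

### 3.1 The Localize Step

We start with a coarse search structure, derived from [13] in Appendix A.

▶ **Lemma 5.** *There is a constant $C\ge1$ and a randomized structure of size $\mathcal{O}(dk+k^{1+\delta})$, built in time $dk^{\mathcal{O}(1)}$, with the following property. For each fixed $q$, it returns in $\mathcal{O}(d\log k)$ time a point $a_0\in K$ which, with probability at least $1-1/(2k)$, satisfies $\|q-a_0\|\le C\,\mathsf{d}(q,K)$.*

Fix the following constants:

$$C_1=\frac{1100\,C^2}{\lambda^2},\qquad D=4+\frac{160}{\lambda\delta},\qquad H=6D\cdot3^{2/\delta}+2,$$

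$$\eta=\frac{\lambda^2\delta}{4},\qquad \tau=\frac{2\eta}{C_1H^4},\qquad \beta=\frac{\eta^2}{100\,C_1H^2}.$$

A *scale* is an integer power of two. At scale $R$, join two border points if their distance is at most $R/k^5$, and call the connected components *atoms*. Each has diameter less than $R/k^4$. An atom $X$ is *isolated* at scale $R$ if $\mathsf{d}(X,K\setminus X)>kR$, and *active* otherwise.

The atoms of all scales form a laminar family of fewer than $2k$ sets. We store their hierarchy with jump pointers. For each atom $X$ we also store $\mathsf{d}(X,K\setminus X)$ and an arbitrary *representative* point of $X$. The atom containing a given border point at a given scale can then be found in $\mathcal{O}(\log k)$ time.

A query first obtains $a_0$ from Lemma 5, and returns $l(a_0)$ if $q=a_0$. Otherwise, its *scale* is the $R$ with $R/2<\|q-a_0\|\le R$, and its *atom* is the one containing $a_0$ at that scale. Isolated atoms are handled directly, as shown in Appendix A.

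▶ **Lemma 6.** *There is a randomized structure of size $\mathcal{O}((d+k)\log k)$, built in time $dk^{\mathcal{O}(1)}$, with the following property. Given any fixed $q$ and $a_0$ whose atom is isolated at the query's scale, it returns in $\mathcal{O}(d\log k)$ time a class that is valid with probability at least $1-1/(2k)$.*

Now let $X$ be active at scale $R$. Its *weight* is one plus the number of classes $\chi$ with $\mathsf{d}(X\cap K_\chi,K_\chi\setminus X)\le kR$. For a set $S$ of representatives of active atoms at one scale, let $w(S)$ be the total weight of their atoms.

▶ **Lemma 7.** *At each scale $R$, the representatives of the active atoms can be covered by subsets, called clusters, such that:*

*(i) every cluster has diameter at most $(H-2)R$;*

*(ii) the representative $o$ of each active atom is assigned a cluster containing the representatives of all scale-$R$ atoms that lie within distance $DR$ of $o$;*

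*(iii) the total weight of all clusters, over all scales, is $\mathcal{O}(k^{1+\delta}\log k)$.*

**Proof.** We first bound the total weight of the active atoms. If $X$ is an active atom at scale $R$, then $R/k^5<\mathsf{d}(X,K\setminus X)\le kR$. So each of the fewer than $2k$ atoms is active at $\mathcal{O}(\log k)$ scales.

Suppose class $\chi$ contributes to the weight of $X$. Take a point of $X\cap K_\chi$ within distance $kR$ of $K_\chi\setminus X$, and let $X'$ be its component when the joining rule is applied to $K_\chi$ alone. Then $X'\subseteq X$ and $R/k^5<\mathsf{d}(X',K_\chi\setminus X')\le kR$. Charge the contribution to $(X',R)$, which determines $X$ and $\chi$. There are fewer than $2|K_\chi|$ sets $X'$ for class $\chi$, each charged at $\mathcal{O}(\log k)$ scales. Thus the total weight over all scales is $\mathcal{O}(k\log k)$.

Fix a scale and take $R$ as the unit of length. Let $\mathrm{ball}(o,\rho)$ be the set of active representatives within distance $\rho$ of $o$. Let $\rho_o$ be the first of $D,3D,9D,\dots$ for which

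$$w(\mathrm{ball}(o,3\rho_o))\le k^\delta\, w(\mathrm{ball}(o,\rho_o)).$$

The total weight at one scale is at most $2k\le k^2$, so $\rho_o\le D\cdot3^{2/\delta}$. Process the active representatives by decreasing $\rho_o$. Select $o$ if $\mathrm{ball}(o,\rho_o)$ is disjoint from the corresponding balls of the points already selected. The clusters are the sets $\mathrm{ball}(o,3\rho_o)$ for the selected $o$. This gives (i), and disjointness gives (iii).

For any active representative $o$, some selected $o'$ has $\|o-o'\|\le2\rho_{o'}$. Its cluster contains $\mathrm{ball}(o,D)$. Since $D\le k$, every representative within distance $D$ of $o$ belongs to an active atom. This proves (ii). ◀

Each atom stores a pointer to its assigned cluster for every scale at which it is active.

### 3.2 The Grow Step

Fix a cluster $S$, and from now on take its scale as the unit of length. Let $S_\chi\subseteq S$ consist of the representatives whose atoms contain a point of class $\chi$. Let $\mathcal{A}$ be the family consisting of $S$, its singletons, and the nonempty sets $S_\chi$, with repetitions removed. Put $M=\sum_{A\in\mathcal{A}}|A|$. If $|S_\chi|\ge2$, then $\chi$ contributes to the weight of every atom represented in $S_\chi$, because $H\le k$. Hence

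$$M\le 2w(S).\tag{1}$$

**Walks.** A *walk* with $j$ steps is a sequence $(s_0,y_1,s_1,y_2,\dots,s_{j-1},y_j)$ of *samples* $s_i\in S$ and *positions* $y_i\in\mathbb{R}^d$. Set $y_0=0$. The walk has *duration* $t=j\tau$. For $j\ge1$, its *landmark* is $x=y_j/t$, and its *terminal point* $a^*$ is the nearest point to $x$ in the whole of $K$, with ties broken by a fixed rule.

For $A\in\mathcal{A}$, define a probability distribution on $A$, and its mean, by

$$\pi_i^A(a)\ \propto\ \exp\!\Big(\lambda\big(\langle y_i,a\rangle-\tfrac{i\tau}{2}\|a\|^2\big)\Big),\qquad m_i^A=\sum_{a\in A}\pi_i^A(a)\,a .$$

We consider several laws on walks. Under each, $s_i$ is drawn from $\pi_i^S$ given the past. They differ in how the increment $y_{i+1}-y_i$ is then drawn.

- Under the *ideal law* $\nu$ of a query $q$, it is drawn from $\mathcal{N}(\tau q,\tau I)$.
- Under $\mu^A$, it is drawn from $\mathcal{N}(\tau m_i^A,\tau I)$.
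- The law $\mu$ is the mixture $\sum_{A\in\mathcal{A}}\frac{|A|}{M}\mu^A$. It does not depend on $q$.

Relative to the law with increments $\mathcal{N}(0,\tau I)$, the laws $\mu^A$ and $\mu$ on $j$-step walks have densities

$$f^A=\prod_{i<j}\exp\!\Big(\langle y_{i+1}-y_i,m_i^A\rangle-\tfrac\tau2\|m_i^A\|^2\Big),\qquad f=\sum_{A\in\mathcal{A}}\frac{|A|}{M}f^A .$$

Therefore the likelihood ratios $\Lambda=d\nu/d\mu$ and $\Lambda^A=d\nu/d\mu^A$ satisfy

$$\Lambda=\frac{\exp\big(\langle y_j,q\rangle-\frac t2\|q\|^2\big)}{f},\qquad\qquad \Lambda^A\ge\frac{|A|}{M}\,\Lambda.\tag{2}$$

Given $y_j$, $t$ and $f$, a query can evaluate $\Lambda$ in $\mathcal{O}(d)$ time. To extend a given walk according to $\mu$, choose $A$ with probability proportional to $|A|f^A$ and continue according to $\mu^A$.

**Trees.** Choose a constant integer $N$ such that $12C_1\ln(5+N)/(N\tau)\le\beta/2$. Set

$$B=\big\lceil16e^{N\tau H^2}\big\rceil,\qquad h=\Big\lceil\frac{C_1L}{N\tau}\Big\rceil,\qquad Z=4^hM^\omega k^\delta .$$

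For large $k$ we have $C_1L\le hN\tau\le2C_1L$.

Each node of the tree carries a walk, and the root carries the empty walk. An internal node has children numbered $0,1,\dots,B$. Child $0$ carries its parent's walk. The other children carry independent extensions of that walk by $N$ steps, drawn according to $\mu$.

The *address* of a node $v$ is the sequence of child numbers leading to it. Its *price* $z(v)$ is the product of the nonzero entries of its address. A node is a *regular leaf* if $z(v)\ge Z$ or its walk has $hN$ steps. Any other node at depth $4h$ is an *aborted leaf*. All remaining nodes are internal.

A node stores only the final position, the duration, the density $f$, and the last $N$ samples of its walk. A regular leaf also stores its terminal point. For every cluster we build $J$ independent trees, where

$$J=\lceil6/\alpha\rceil,\qquad \alpha=\min\{\beta/2,\ 3C_1/(N\tau)\}.$$

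### 3.3 Answering a Query

If the query's atom is isolated, apply Lemma 6. Otherwise, take the cluster assigned to the atom's representative, and descend each of its $J$ trees as follows.

1. At an internal node $v$, move to the first child $b\in\{1,\dots,B\}$ such that $\Lambda(\text{child }b)\ge\frac b4\Lambda(v)$. If there is none, move to child $0$.
2. At a regular leaf, cast a *vote* for $l(a^*)$. Report $a^*$ and all samples met along the way as *candidates*. An aborted leaf casts no vote.

If some class receives more than $J/2$ votes, return it. Otherwise, return the class of the point closest to $q$ among $a_0$ and all the candidates.

## 4 Tree-size and Correctness Analysis

### 4.1 Size Bounds

Summing over all addresses of length at most $4h$, and using $\tau H^2\le1$, we obtain

$$4^h\sum_v\frac1{z(v)}\ \le\ 4^h(2+\ln B)^{4h+1}\ \le\ (5+N)^{6h}\ \le\ k^{\beta/2}.\tag{3}$$

▶ **Lemma 8.** *The Chromatic Forest has size $\mathcal{O}(dk^{\omega+(\omega+3)\delta})$, query time $\mathcal{O}(d\log k)$, and construction time $dk^{\mathcal{O}(1)}$.*

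**Proof.** An internal node has $z(v)<Z$. By (3) and $\beta\le\delta$, a tree has at most $\sum_vZ/z(v)\le M^\omega k^{2\delta}$ internal nodes. Its degree is constant, and each node takes $\mathcal{O}(d)$ space. Since $\omega\ge1$, inequality (1) and Lemma 7 give

$$\sum_S M^\omega\le\Big(\sum_SM\Big)^\omega=\mathcal{O}\big((k^{1+\delta}\log k)^\omega\big).$$

This proves the size bound, as the structures of Section 3.1 are smaller.

A query visits at most $J(4h+1)=\mathcal{O}(\log k)$ nodes and spends $\mathcal{O}(d)$ time at each. Creating a node, including its terminal point, takes $\mathcal{O}(dk)$ time because $M\le4k$. Only $\mathcal{O}(k\log k)$ scales have active atoms, so the Localize step takes $dk^{\mathcal{O}(1)}$ time. ◀

### 4.2 Ideal Walks

Fix $q$ and $a_0$ satisfying the guarantee of Lemma 5, and suppose the query's atom is active. Let $o$ be its representative and $S$ the assigned cluster. In units of the query's scale,

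$$r\le1,\qquad \mathsf{d}(q,K)>\frac1{2C},\qquad\|q-o\|\le2,\qquad\operatorname{diam}(S\cup\{q\})\le H.\tag{4}$$

In this subsection, the walk is drawn from $\nu$ and has a fixed number $j$ of steps, with $1\le j\le hN$. Thus $t\le2C_1L$. Write $y_i=i\tau q+W_i$, so that the increments of $W_i$ are independent $\mathcal{N}(0,\tau I)$ vectors. Define the *score* of a point $a\in\mathbb{R}^d$ by

$$\ell_i(a)=\langle W_i,a-q\rangle-\tfrac{i\tau}2\|a-q\|^2,$$

and abbreviate $W=W_j$ and $\ell=\ell_j$. Expanding squares shows that

$$\pi^A_i(a)\propto e^{\lambda\ell_i(a)}\qquad\text{and}\qquad\ell(a)=\tfrac t2\big(\|x-q\|^2-\|x-a\|^2\big).$$

So a higher final score means a smaller distance to the landmark. Finally, let

$$V^A=\tau\sum_{i<j}\sum_{a\in A}\pi_i^A(a)\|a-q\|^2 .$$

The next lemma is the source of the exponent $\omega$.

▶ **Lemma 9** (Potential Bound). *For each $A\in\mathcal{A}$, with probability at least $1-k^{-3\beta/2}$,*

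$$\ln\sum_{a\in A}e^{\lambda\ell(a)}+\lambda^2\ln\Lambda^A+\frac{\lambda(1-\lambda)}2V^A\ \le\ \ln|A|+\eta L .$$

**Proof.** Let $G_i$ be the left-hand side evaluated on the first $i$ steps, so that $G_0=\ln|A|$. Condition on these steps. Write $\pi=\pi_i^A$, $m=m^A_i$, $\xi=W_{i+1}-W_i$, and $\sigma^2=\sum_a\pi(a)\|a-q\|^2$. Then $G_{i+1}-G_i$ is the sum of

$$\Delta_1=\ln\sum_a\pi(a)\exp\!\Big(\lambda\langle\xi,a-q\rangle-\tfrac{\lambda\tau}2\|a-q\|^2\Big),$$

$$\Delta_2=\lambda^2\Big(\langle\xi,q-m\rangle+\tfrac\tau2\|q-m\|^2\Big),\qquad\qquad\Delta_3=\tfrac\tau2\lambda(1-\lambda)\sigma^2 .$$

Pull the mean-zero term $\lambda\langle\xi,m-q\rangle$ out of $\Delta_1$ and apply Jensen's inequality. This gives

$$\mathbb{E}\Delta_1\le\ln\sum_a\pi(a)e^{\phi(a)},\qquad\text{where }\ \phi(a)=\tfrac\tau2\big(\lambda^2\|a-m\|^2-\lambda\|a-q\|^2\big).$$

By (4), the values of $\phi$ lie in an interval of length $\tau H^2$. Also, $\sum_a\pi(a)\|a-m\|^2=\sigma^2-\|q-m\|^2$. Hoeffding's lemma therefore yields

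$$\mathbb{E}\Delta_1\le-\tfrac\tau2\lambda(1-\lambda)\sigma^2-\tfrac\tau2\lambda^2\|q-m\|^2+\frac{\tau^2H^4}8 .$$

The first two terms cancel $\Delta_3$ and $\mathbb{E}\Delta_2$. Hence the conditional means of the $j$ increments of $G$ sum to at most $t\tau H^4/8\le\eta L/2$.

Both $\Delta_1$ and $\Delta_2$ are $H$-Lipschitz in $\xi$, so each increment is conditionally $4H^2\tau$-subgaussian. By Azuma's inequality, the centered increments sum to more than $\eta L/2$ with probability at most

$$\exp\!\Big(-\frac{\eta^2L^2}{32H^2t}\Big)\le k^{-\eta^2/(64C_1H^2)}\le k^{-3\beta/2}.\qquad◀$$

Call a walk *complete* if it has $hN$ steps or satisfies $\Lambda\ge M^\omega k^\delta$. We distinguish the following *error sets* of walks.

- $F_0$ consists of the complete walks whose samples and terminal point are all far, and for which $l(a^*)\neq l(p)$.
- For each invalid class $\chi$ occurring in $K$, the set $F_\chi$ consists of the complete walks with $l(a^*)=\chi$.

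▶ **Lemma 10.** *For each $1\le j\le hN$ and each error set $F$, a $j$-step walk drawn from $\nu$ lies in $F$ with probability at most $k^{-\beta}$.*

**Proof.** Take $A=S$ if $F=F_0$, and $A=S_\chi$ if $F=F_\chi$. Consider four events.

- **(E1)** $|\langle W,a-a'\rangle|\le4\|a-a'\|\sqrt{tL}$ for all $a,a'\in K\cup\{p,q\}$.
- **(E2)** $\ell(p)\ge-tr^2/2-\eta L$.
- **(E3)** The inequality of Lemma 9 holds for $A$, or $A$ is empty.
- **(E4)** $V^S\ge\tau\sum_{i<j}\|s_i-q\|^2-\eta L$.

By Gaussian tail bounds, (E1) fails with probability at most $(k+2)^2k^{-8}$, and (E2) with probability at most $k^{-\eta^2/(4C_1)}$. By the inequalities of Hoeffding and Azuma, (E4) fails with probability at most $\exp(-2\eta^2L^2/(t\tau H^4))\le k^{-\eta/2}$. With Lemma 9, the total failure probability is at most $4k^{-3\beta/2}\le k^{-\beta}$.

Suppose all four events hold and the walk lies in $F$. Then $a^*$ is far and $l(a^*)\neq l(p)$. We show that $\ell(p)>\ell(a^*)$. This means that $p$ is strictly closer to the landmark than its nearest border point is, contradicting Lemma 4.

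Let $u=\|a^*-q\|>cr$. We have $u^2-r^2\ge\lambda u^2$ and $\|a^*-p\|\le2u$, so (E1) gives

$$\ell(p)-\ell(a^*)\ge\tfrac\lambda2tu^2-8u\sqrt{tL}.$$

The right-hand side is positive whenever

$$tu^2>256L/\lambda^2.\tag{5}$$

*Case 1: $j=hN$.* Then $t\ge C_1L$, and $u>1/(2C)$ by (4). So (5) holds.

In the remaining cases $j<hN$, so $\Lambda\ge M^\omega k^\delta$. By (2) and $\omega\geq1$,

$$\Lambda^{A'}\ge|A'|^\omega k^\delta\qquad\text{for every }A'\in\mathcal{A}.\tag{6}$$

*Case 2: $u\ge D-3$.* For the singleton $\{o\}$ we have $\ln\Lambda^{\{o\}}=-\ell(o)$. By (6), (4) and (E1),

$$\delta L\le-\ell(o)\le8\sqrt{tL}+2t .$$

Hence $t\ge\delta^2L/100$. Since $u>160/(\lambda\delta)$, condition (5) holds again.

*Case 3: $u<D-3$.* Let $\bar a$ be the representative of the atom containing $a^*$. It lies within distance $D$ of $o$. Thus $\bar a\in S$ by Lemma 7, and so $\bar a\in A$. As atoms have diameter less than $k^{-4}$, event (E1) gives

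$$\ell(a^*)-\ell(\bar a)\le k^{-4}\big(4\sqrt{tL}+tD\big)\le1 .$$

We claim that $V^A\ge tc^2r^2-\eta L$. If $F=F_0$, this follows from (E4), because all samples are far. If $F=F_\chi$, each point of $A$ is within $k^{-4}$ of a point of the invalid class $\chi$. Its squared distance from $q$ is then at least $c^2r^2-2ck^{-4}$, and the claim follows for large $k$.

Now substitute the claim and (6) into (E3). Using $\lambda^2\omega=1$ and $(1-\lambda)c^2=1$, we get

$$\lambda\,\ell(\bar a)\ \le\ \ln|A|+\eta L-\big(\ln|A|+\lambda^2\delta L\big)-\tfrac\lambda2\big(tr^2-\eta L\big).$$

Together with (E2) and $\eta=\lambda^2\delta/4$, this gives

$$\ell(p)-\ell(a^*)\ \ge\ \Big(\lambda\delta-\frac\eta\lambda-\frac{3\eta}2\Big)L-1\ \ge\ \tfrac38\lambda\delta L-1\ >\ 0.\qquad◀$$

### 4.3 From Walks to Trees

The walk selected by a descent does not have law $\nu$. However, the selection rule keeps its probabilities from being much larger than those under $\nu$.

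▶ **Lemma 11.** *For each error set $F$, a single descent aborts or ends with a walk in $F$ with probability at most $2k^{-\alpha}$. If it ends at a regular leaf, its walk is complete.*

**Proof.** The root has $\Lambda=1$, and the address of a node in the tree has at most $h$ nonzero entries. So every visited node $v$ satisfies $\Lambda(v)\ge z(v)/4^h$. By the choice of $Z$, this proves the second statement.

Imagine that the sampling continues below the leaves. The walk at each fixed address then has law $\mu$, with a fixed number of steps. Hence the probability that the descent ends at a regular leaf with address $v$ and with its walk in $F$ is at most

$$\mathbb{E}_\mu\Big[\mathbf{1}_F\cdot\frac{4^h\Lambda}{z(v)}\Big]=\frac{4^h}{z(v)}\,\nu(F)\le\frac{4^h}{z(v)}\,k^{-\beta},$$

by Lemma 10. By (3), the sum over all addresses is at most $k^{-\beta/2}$.

It remains to bound the probability of aborting. Condition on the descent up to an internal node $v$. For a random $N$-step extension of its walk, let $Y$ and $Y^A$ be the factors by which $\Lambda$ and $\Lambda^A$ change. In the rest of this proof, all laws are conditioned on the walk of $v$. Then $Y=d\nu/d\mu$, and $\mu$ is still a mixture of the laws $\mu^A$. So $Y$ is a weighted harmonic mean of the $Y^A$, and is at most the corresponding arithmetic mean.

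Each step multiplies $Y^A$ by $\exp(\langle\xi,q-m\rangle+\frac\tau2\|q-m\|^2)$, in the notation of Lemma 9. Under $\nu$, this factor has conditional mean $e^{\tau\|q-m\|^2}\le e^{\tau H^2}$. Thus $\mathbb{E}_\nu Y\le e^{N\tau H^2}\le B/16$, and Markov's inequality gives $\nu(4Y\le B)\ge3/4$. Consequently,

$$\sum_{b=1}^B\mu(4Y\ge b)=\mathbb{E}_\mu\min\{\lfloor4Y\rfloor,B\}\ \ge\ 4\,\nu(4Y\le B)-1\ \ge\ 2 .$$

The children are independent, so the descent moves to child $0$ with probability at most $e^{-2}$. Aborting requires at least $3h$ such moves out of $4h$. This has probability at most $2^{4h}e^{-6h}\le e^{-3h}\le k^{-\alpha}$. ◀

**Proof of Theorem 1.** The coarse search fails with probability at most $1/(2k)$. Condition on a successful outcome $a_0$. If the query's atom is isolated, Lemma 6 applies. Otherwise, an invalid answer can arise in only two ways.

- An invalid class $\chi$ receives more than $J/2$ votes. Then at least $J/2$ descents end in $F_\chi$.
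- No class receives more than $J/2$ votes, and all candidates are far. Then at least $J/2$ descents do not vote for $l(p)$, and each of these aborts or ends in $F_0$.

The trees are independent, and there are at most $k+1$ error sets. By Lemma 11, the probability of an invalid answer is at most

$$(k+1)\,2^J(2k^{-\alpha})^{J/2}=\mathcal{O}(k^{-2})\le\frac1{2k}.$$

The resource bounds follow from Lemma 8, after replacing $\delta$ by $\delta/(\omega+3)$. ◀

## A Proof Details

**Proof of Lemma 5.** We use the following result of [13], which combines their reduction to near-neighbor queries with their grid structure. For $k$ points in $\mathbb{R}^{d'}$, there is a structure of size $2^{\mathcal{O}(d')}k\log^{\mathcal{O}(1)}k$, built in time $2^{\mathcal{O}(d')}k^{\mathcal{O}(1)}$, that returns a $2$-approximate nearest neighbor in $\mathcal{O}(d'\log k)$ time.

Choose a constant $\delta'>0$ so that this size is $\mathcal{O}(k^{1+\delta})$ for $d'=\lceil\delta'L\rceil$. If $d\le d'$, apply the result directly to $K$. Otherwise, apply it to the image of $K$ under a $d'\times d$ matrix $G$ with independent $\mathcal{N}(0,1/d')$ entries. For $v\ne0$ and $0<\zeta<1$, the chi-square tail bounds [4] give

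$$\Pr\big[\|Gv\|>2\|v\|\big]\le e^{-d'/2},\qquad\Pr\big[\|Gv\|<\zeta\|v\|\big]\le(2\zeta)^{d'} .$$

Take $\zeta=e^{-2/\delta'}/2$. Except with probability $k^{-\delta'/2}+1/k$, the distance from $q$ to its nearest border point at most doubles, and every distance from $q$ to a border point retains at least a $\zeta$ fraction of its value. The answer is then a $C$-approximate nearest neighbor, for $C=4/\zeta$. Use a constant number of independent copies and return the closest answer. ◀

**Proof of Lemma 6.** Draw $\Theta(\log k)$ independent standard Gaussian vectors $g$. For each $g$ and each atom $X$, store the classes of the two points of $X$ that are extreme in the directions $g$ and $-g$.

Given a query with atom $X$, choose for each $g$ the vector $\hat g\in\{g,-g\}$ with $\langle\hat g,q-a_0\rangle\ge0$. Vote for the class of the point $\hat a\in X$ that maximizes $\langle\hat g,\cdot\rangle$. Return the most frequent vote.

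Take the query's scale as the unit of length. If every point of $X$ is near, then every vote is valid. Otherwise $cr<\|q-a_0\|+k^{-4}$, so for large $k$ we have $r\le\|q-a_0\|/c'$, where $c'=(1+c)/2>1$. It follows that $(1-1/c')/2\le\|p-a_0\|\le2$, and that the angle between $q-a_0$ and $p-a_0$ is at most $\theta=\arcsin(1/c')<\pi/2$. Hence $\langle\hat g,p-a_0\rangle>0$ with probability at least $1-\theta/\pi$.

Moreover, with probability $1-o(1)$ we have $|\langle g,p-a_0\rangle|\ge k^{-1/4}$ and

$$k^{-3}\|a-a'\|\le|\langle g,a-a'\rangle|\le k^{1/4}\|a-a'\|\qquad\text{for all }a,a'\in K .$$

Assume all these events hold. Let $x=a_0+\sqrt k\,\hat g$, and define

$$\psi(a)=\|x-a_0\|^2-\|x-a\|^2=2\sqrt k\,\langle\hat g,a-a_0\rangle-\|a-a_0\|^2 .$$

We compare the values of $\psi$.

- For $a\in K\setminus X$, we have $\|a-a_0\|>k>2k^{3/4}$. So $\psi(a)<0=\psi(a_0)$.
- For $a\in X\setminus\{\hat a\}$, we have $\psi(\hat a)-\psi(a)\ge(2k^{-5/2}-2k^{-4})\|\hat a-a\|>0$.
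- Finally, $\psi(p)\ge2k^{1/4}-4>1>\psi(\hat a)$.

Thus $\hat a$ is the nearest border point to $x$, and $p$ is strictly closer. By Lemma 4, the vote is $l(p)$. Each vote therefore equals $l(p)$ with probability at least $1-\theta/\pi-o(1)$, which exceeds $1/2$ by a positive constant. A Chernoff bound completes the proof. ◀

**Proof of Proposition 3.** Let the origin be the only blue point. The red points are the vertices of a regular simplex centered at the origin with circumradius $1/(2d)$, together with a set $U$ of $2^{\Omega(d)}$ unit vectors whose pairwise inner products are at most $\varepsilon'/6$. Random unit vectors provide such a set.

The Voronoi cell of the origin is a simplex of circumradius $1/4$, and no point of $U$ contributes a facet to it. So $k=d+2$. For $u\in U$, the query $u/2$ is at distance $1/2$ from both $u$ and the origin, and at distance at least $1/2-1/(2d)$ from $P$. Hence $k_\varepsilon\ge|U|$ for large $d$.

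At a training point, only its own class is valid, so $Q$ contains both colors. Let $\rho_b$ and $\rho_r$ be the distances from the origin to the blue and red parts of $Q$. Querying the origin gives $(1+\varepsilon')\rho_b<\rho_r$. Querying a simplex vertex gives $\rho_r\le\rho_b+1/d$. Thus $\rho_b<1/(\varepsilon'd)$.

No blue point of $Q$ may be an approximate nearest neighbor of a query $u\in U$. So for large $d$, some point of $Q$ lies within distance $(1+\rho_b)/(1+\varepsilon')\le1-\varepsilon'/3$ of $u$.

Suppose one point of $Q$ is this close to $s$ vectors of $U$. Their mean squared distance from it is at most $1-\varepsilon'/3$. It is also at least their mean squared distance from their centroid, which is at least $1-1/s-\varepsilon'/6$. Therefore $s\le6/\varepsilon'$, and $|Q|\ge\varepsilon'|U|/6=2^{\Omega(k)}$. ◀
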